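\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\co}{co}

\begin{document}

\title{A Quarter-Power Law for Duality Gaps in Separable Multiobjective Optimal Control with Data of Bounded Variation: Application to Smart Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiobjective problems in which $N$ nonconvex control systems, each with $r$ outputs and its own endpoint, state and mixed constraints, share mixed constraints in continuous time. The data of each system are bounded, Lipschitz in the state and of bounded variation in time. We assume a uniform error bound for the private constraints and a Slater condition with margin of order $N$ for the shared ones. Suppose that the total output is limited by a function of variation $O(N)$. Then, for every fixed $r$, the upper image of the problem is within $O(N^{1/4})$ of a convex set. Moreover, every Pareto solution has normal, essentially bounded multipliers that satisfy global KKT conditions with total error $O(N^{1/4})$. For the latter estimate, no smaller exponent is valid for all $r$. If $r\le 2$, the error is $O(\log^5N)$, even when the limit is only bounded and measurable, whereas polynomial growth occurs for every $r\ge3$. The upper bounds follow from a Shapley--Folkman theorem for control systems in the norm of $L^\infty$. We apply them to microgrids that exchange active and reactive power.
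\end{abstract}

\section{Introduction}

Let $N\ge2$ control systems, called \emph{units}, be given. Our subject is the problem (P):
\begin{align}
&\min\ J(z)=\sum_{i=1}^N J^i(z_i),\qquad z_i=(x_i,u_i),\quad\text{subject to}\label{P1}\\
&\dot x_i=\varphi_i(t,x_i,u_i),\quad u_i(t)\in U_i(t,x_i(t))\quad\text{a.e. on }[0,1],\quad x_i(0)=x_{i0},\label{P2}\\
&x_i(\cdot)\in C_i,\label{P3}\\
&\sum_{i=1}^N A_i(t)\,g_i(t,x_i(t),u_i(t))\le c(t)\quad\text{a.e. on }[0,1].\label{P4}
\end{align}
The states lie in $\R^n$, and the objective of unit $i$ is the vector
\[
J^i(z_i)=\ell_i(x_i(\cdot))+\int_0^1L_i(t,x_i(t),u_i(t))\,dt\in\R^k .
\]
The set $U_i(t,x)$ describes the private mixed constraints of the unit. The closed set $C_i\subset C([0,1],\R^n)$ describes its endpoint and state constraints. We call $y_i(t)=g_i(t,x_i(t),u_i(t))\in\R^r$ its \emph{output}. In the shared constraint \eqref{P4}, $A_i(t)$ is a $q\times r$ matrix and $c\in L^\infty([0,1],\R^q)$. Inequalities between vectors are componentwise, $\one=(1,\dots,1)$, and $\Var$ denotes total variation. The basic case is $A_i=I$, in which \eqref{P4} limits the total output.

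For a single smooth system with endpoint and mixed constraints, Adly and Kien \cite{AK} derived KKT conditions at locally weak Pareto solutions. Their multipliers are normal, and a rank condition places the multiplier of the mixed constraint in $L^\infty$. They applied these conditions to the trade-offs in a smart grid. In that setting one would like to read the multipliers as weights and real-time prices under which each participant can optimize alone. This is a global property, and local conditions do not give it. Pareto fronts of nonlinear control problems can be nonconvex, and then some of their points minimize no weighted sum \cite{KM,KV}.

A grid has many participants, and summation is known to convexify. The Shapley--Folkman lemma \cite{Starr} bounds the duality gap of a separable problem by a multiple of the number of coupling constraints \cite{AE}. Bertsekas, Lauer, Sandell and Posbergh \cite{BLSP} used this principle in power scheduling, where that number grows with the number of time periods. For refinements in finite dimension see \cite{BT,DX,DA}. Constraint \eqref{P4} consists of a continuum of inequalities, so these bounds are void for (P). The dimension-free substitutes rest on random rounding, which reproduces the aggregate with an error of order $\sqrt N$ in a Hilbert norm \cite{Cassels,KCA}. Bonnans, Liu, Oudjane, Pfeiffer and Wan \cite{BLOPW} deduce a bounded gap, in our scaling, when the coupling is a convex cost with Lipschitz gradient. This excludes hard constraints.

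Our purpose is to find out how large the gap is in continuous time. The objectives of (P) have size $O(N)$. Under assumptions (H1)--(H3) of Section 3, we prove that its upper image is within a distance $D$ of a convex set, and that every Pareto solution satisfies global KKT conditions with total error at most $D$. The assumptions are Lipschitz dependence on the state, bounded variation in time, an error bound for \eqref{P3} and a Slater condition for \eqref{P4}. Neither convexity nor differentiability is required, and the control sets may be finite. For $A_i=I$ the results are as follows, up to factors independent of $N$. The lower bounds concern the KKT error in the worst case.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $c\in L^\infty$ & $\Var(c)=O(N)$\\
\midrule
$r\le2$, upper bound & $\log^5N$ & $\log^5N$\\[2pt]
$r\ge3$, upper bound & $N^{(r-2)/(2r)}\log^5N$ & $N^{(r-2)/(4r-4)}\log^5N$\\[2pt]
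$r\ge3$, lower bound & $N^{(r-2)/(2r+4)}$ & $N^{(r-2)/(4r+6)}$\\
\bottomrule
\end{tabular}
\end{center}
Thus, when all data have bounded variation, the smallest exponent valid for every $r$ is exactly $1/4$. For measurable $c$ it is $1/2$. In both cases the worst gap is polylogarithmic if and only if $r\le2$. We do not determine the exact exponent for a fixed $r\ge3$.

The main difficulty is that outputs depend on controls, so they have no regularity in time. Even the best choice among given trajectories can leave an error of order $\sqrt N$. We therefore choose trajectories and correct their controls together. By duality, the choice has to be balanced only against those prices for which the given controls nearly minimize the Hamiltonians. Such prices act through the minimized Hamiltonians, which are concave in the price and of bounded variation in time. The private constraints create a second difficulty, because they give each unit its own unknown costate of bounded variation. We remove it by a sampling lemma that replaces all families of costates by a short list.

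The contributions are thus a Shapley--Folkman theorem in $L^\infty$ (Theorem \ref{T:SF}), global KKT conditions with the errors above (Theorem \ref{T:KKT}), and the lower bounds (Theorem \ref{T:low}). Section 2 solves a finite-dimensional rounding problem. Section 3 derives the main results. Section 4 treats a network of microgrids modelled on the system of \cite{AK}.

\section{An abstract rounding problem}

We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ for its dual, $\|\cdot\|_2$ for the Euclidean norm and $d_H$ for the Hausdorff distance associated with $|\cdot|$. Balls are Euclidean. In this section $C$ denotes constants depending only on $n,k,r$. Put
\[
\beta=\max\Big\{0,\frac12-\frac1r\Big\},\qquad \beta^*=\frac{\beta}{1+2\beta}<\frac14 .
\]
For $r\ge2$ we have $\beta^*=(r-2)/(4r-4)$.

Fix \emph{slots} $a=1,\dots,T$ with lengths $\tau_a>0$ that sum to $1$. Each slot belongs to a \emph{step} $b(a)\in\{1,\dots,B\}$, and each step contains a slot. For $f=(f_a)\in(\R^n)^T$ let
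\begin{equation}\label{dualnorm}
\|f\|_*=\max_b\Big|\sum_{b(a)\le b}\tau_af_a\Big|=\max_{p\in\mathcal P}\sum_a\tau_a\,p_{b(a)}\cdot f_a .
\end{equation}
Here $\mathcal P$ is the set of sequences $p_1,\dots,p_{B+1}\in\R^n$ with $p_{B+1}=0$ and $\sum_b|p_{b+1}-p_b|_1\le1$. The second equality follows from summation by parts.

\begin{definition}
An \emph{option} $j$ consists of a vector $J_j\in[-1,1]^k$, compact convex sets $Z_{j,b}\subset[-1,1]^{n+r}$ with $\sum_{b<B}d_H(Z_{j,b},Z_{j,b+1})\le1$, and a schedule. A \emph{schedule} is a family of points $(f_{j,a},y_{j,a})\in Z_{j,b(a)}$, $a=1,\dots,T$.
\end{definition}

Later an option will be a trajectory of a unit, with velocity $f$ and output $y$. We want to replace mixtures of options by single options, while changing their schedules little in the seminorm $\|\cdot\|_*$.

We use two covering facts. Fix vectors $v_1,\dots,v_P\in\R^M$ and an integer $1\le s\le M$.
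\begin{enumerate}
\item[(F1)] The sums $\sum t_lv_l$ with $\sum|t_l|\,\|v_l\|_2\le A$ can be covered by $(2P+1)^s$ balls of radius $A/\sqrt s$. This is Maurey's lemma \cite{Pisier}.
\item[(F2)] If $P\le Cs$ and $|v_l|\le C$, the sums $\sum t_lv_l$ with $|t_l|\le C$ can be covered by $(2M)^{Cs}$ balls of radius $M^{-1/2}$. To see this, round the $t_l$ to a grid of mesh $1/(C'M^2)$.
\end{enumerate}

\begin{lemma}\label{L:colour}
There is an absolute constant $\epsilon_0>0$ with the following property. Let $V\subset\R^m$ be compact and convex, with $0\in V$, and covered by at most $e^{\epsilon_0m}$ balls of radius $\varrho$. Then there is $\sigma\in\{-1,0,1\}^m$ with at least $m/10$ nonzero entries such that $|\sigma\cdot v|\le C\varrho\sqrt m$ for all $v\in V$.
\end{lemma}

\begin{proof}
Let $\mathbb B$ be the unit ball, and let $\mathcal N(X,Y)$ be the least number of translates of $Y$ that cover $X$. By \cite[Theorem 1]{AMS}, there are absolute constants $a_1,a_2$ such that $\mathcal N(\mathbb B,a_1X^\circ)\le\mathcal N(X,\mathbb B)^{a_2}$ for every symmetric convex body $X$ with polar $X^\circ$.

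The body $X=V-V+\varrho\mathbb B$ contains $V$ and is covered by $e^{2\epsilon_0m}$ balls of radius $3\varrho$. Apply the theorem to $X/(3\varrho)$. If $\epsilon_0$ is small, it shows that $\{-1,1\}^m$ is covered by at most $2^{m/4}$ translates of $3a_1\varrho\sqrt m\,X^\circ$. One translate contains at least $2^{3m/4}$ sign vectors. A Hamming ball of radius $m/10$ has at most $2^{m/2}$ points, so two of these vectors differ in more than $m/10$ entries. Let $\sigma$ be half their difference.
\end{proof}

\begin{lemma}\label{L:concave}
Let $1\le s\le M$ and $\Lambda\ge\log(3MB)$. For $j\le M$ and $b\le B$, let $h_{j,b}\colon[0,1]^r\to[-1,1]$ be concave and $1$-Lipschitz, with $\sum_{b<B}\max|h_{j,b+1}-h_{j,b}|\le1$. Then the absolutely convex hull of the vectors $(h_{j,b}(\zeta))_{j\le M}$, over all $b$ and $\zeta$, can be covered by $e^{Cs\Lambda}$ balls of radius $C\Lambda^3M^{1/2}s^{\beta-1}$.
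\end{lemma}

\begin{proof}
Choose an integer $Q\le C\Lambda$ with $2^Q\ge\max(B,M)$. Number the steps $0,\dots,2^Q-1$, repeating the last function if necessary. Let $P_l$ be multilinear interpolation in $\zeta$ on the grid of mesh $2^{-l}$. Let $T_{l'}$ evaluate at $b$ rounded down to a multiple of $2^{Q-l'}$. With $P_{-1}=T_{-1}=0$,
\[
T_QP_Qh=\sum_{l,l'=0}^Q(T_{l'}-T_{l'-1})(P_l-P_{l-1})h ,
\]
and this differs from $h$ by at most $CM^{-1/2}$ in $\|\cdot\|_2$. Call the values of the term $(l,l')$ at the nodes $b\in2^{Q-l'}\mathbb Z$, $\zeta\in2^{-l}\mathbb Z^r$ its \emph{coefficient vectors}. Every value of that term is a convex combination of them. Their entries are bounded by $C2^{-l}$, and there are at most $e^{C\Lambda}$ of them in all.

For fixed $j,b$ we claim that
\begin{equation}\label{second}
\sum_{\zeta\in2^{-l}\mathbb Z^r\cap[0,1]^r}|(P_l-P_{l-1})h_{j,b}(\zeta)|\le C2^{l(r-2)} .
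\end{equation}
This is clear for $l=0$. For $l\ge1$, on functions on this grid we have $P_{l-1}=\Pi_1\cdots\Pi_r$. Here $\Pi_i$ replaces the value at a node with odd $i$th index by the mean of its two neighbours in direction $i$. Each $\Pi_i$ has $\ell_1$ operator norm at most $2$, and
\[
I-P_{l-1}=\sum_{i=1}^r\Pi_1\cdots\Pi_{i-1}(I-\Pi_i).
\]
The nonzero values of $(I-\Pi_i)h_{j,b}$ are, up to sign, halves of second differences. By concavity these have one sign, so along each grid line their moduli sum to at most $2^{-l}$. There are $(2^l+1)^{r-1}$ lines in each direction. This proves \eqref{second}.

Fix $j,l,l'$, and let $v_j(b,\zeta)$ be the $j$th entry of the coefficient vector at the node $(b,\zeta)$. For $l'\ge1$ the differences in $b$ are taken over nonoverlapping intervals, and for $l'=0$ there is only one node $b$. Hence $\sum_b\max_\zeta|v_j(b,\zeta)|\le2$. Together with \eqref{second}, this gives
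\[
\sum_{b,\zeta}v_j(b,\zeta)^2\le C2^{l(r-2)} .
\]
If $r\le2$, the squared norms of all coefficient vectors therefore sum to at most $C\Lambda^2M$. If $r\ge3$, those with $2^l\le s^{1/r}$ have squared norms summing to at most $C\Lambda^2Ms^{2\beta}$, and each of the others has squared norm at most $CMs^{-2/r}=CMs^{2\beta-1}$. In both cases all coefficient vectors, with at most $s$ exceptions, have norm at most $C\Lambda M^{1/2}s^{\beta-1/2}$.

A point of the hull is within $CM^{-1/2}$ of a combination of coefficient vectors with total absolute weight at most $(Q+1)^2$. Divide by $(Q+1)^2$, and apply (F2) to the exceptional vectors and (F1) to the others.
\end{proof}

For the next two lemmas, let $\mathcal J$ be a finite family of options with masses $\nu_j>0$ and total mass $W\ge2$. Let $\Lambda\ge\log(3TW|\mathcal J|)$. For $\omega=(\zeta,\eta)\in\R^r\times\R_+$ and a sequence $p$ in $\R^n$, define
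\begin{align*}
h_{j,b}(\omega,p)&=\min\{\zeta\cdot y+\eta\,p_b\cdot f:(f,y)\in Z_{j,b}\},\\
e_{j,a}(\omega,p)&=\zeta\cdot y_{j,a}+\eta\,p_{b(a)}\cdot f_{j,a}-h_{j,b(a)}(\omega,p)\ge0 .
\end{align*}
These are the minimized Hamiltonian and the excess of the schedule over it. For $\bp=(p^j)\in\mathcal P^{\mathcal J}$ put
\[
\Psi_a(\omega,\bp)=\sum_{j\in\mathcal J}\nu_j\,e_{j,a}(\omega,p^j).
\]
Let $\Omega=[-1,1]^r\times[0,1]$, and let $\Omega'$ be a $1/W$-net of $\Omega$ with at most $e^{C\Lambda}$ points. For $p\in\mathcal P$, the functions $h_{j,b}$ and $e_{j,a}$ are bounded by $C$ and $C$-Lipschitz on $\Omega$.

\begin{lemma}\label{L:compress}
Let $1\le s\le W$. The set $\mathcal P^{\mathcal J}$ can be divided into at most $e^{Cs\Lambda}$ classes so that, for $\bp$ and $\bp^*$ in the same class,
\[
\Psi_a(\omega,\bp^*)\le C\,\Psi_a(\omega,\bp)+C\Lambda^2W/s\qquad\text{for all $a$ and all }\omega\in\Omega .
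\]
\end{lemma}

\begin{proof}
Let $Q=\lceil\log_2W\rceil$ and $0\le l\le Q$. Each $p\in\mathcal P$ is within $2^{-l-2}$, in $|\cdot|_1$ and uniformly in $b$, of a step sequence $[p]_l$ with at most $C2^l$ jumps and with values in a grid of mesh $2^{-l}/C$. There are at most $\exp(C2^l\Lambda)$ such sequences. On $\Omega$, replacing $p$ by $[p]_l$ changes $e_{j,a}$ by at most $2^{-l-1}$.

Fix $\bp$. Let $\chi_{j,l}(a,\omega)$ be $1$ if $e_{j,a}(\omega,[p^j]_l)>2^{-l}$, and $0$ otherwise. Write $e=e_{j,a}(\omega,p^j)$. Then $\chi_{j,l}=1$ implies $e>2^{-l-1}$, and $e>2^{1-l}$ implies $\chi_{j,l}=1$. It follows that
\[
\sum_l2^{-l}\chi_{j,l}\le4e,\qquad e\le C\sum_l2^{-l}\chi_{j,l}+\frac2W .
\]
Thus $\widehat\Psi_a(\omega,\bp)=\sum_{j,l}\nu_j2^{-l}\chi_{j,l}(a,\omega)$ satisfies
\begin{equation}\label{hat}
\widehat\Psi_a\le4\Psi_a,\qquad \Psi_a\le C\widehat\Psi_a+2 .
\end{equation}

Put $\alpha=s/((Q+1)W)$. Take independent Poisson variables $n_{j,l}$ with means $\alpha\nu_j2^{-l}$. Then
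\[
X(a,\omega)=\sum_{j,l}n_{j,l}\,\chi_{j,l}(a,\omega)
\]
is Poisson with mean $\alpha\widehat\Psi_a(\omega,\bp)$. For a Poisson variable $X$ with mean $\mu$, Markov's inequality applied to $e^{\pm X}$ gives $\Pr(X>2\mu+t)\le e^{-t}$ and $\Pr(\mu>2X+2t)\le e^{-t}$. Also, $\sum_{j,l}2^ln_{j,l}$ has mean $s$. Take $t=\log(8T|\Omega'|)\le C\Lambda$. With positive probability,
\begin{equation}\label{sample}
\sum_{j,l}2^ln_{j,l}\le2s,\qquad X\le2\alpha\widehat\Psi_a+t,\qquad \alpha\widehat\Psi_a\le2X+2t
\end{equation}
for all $a$ and all $\omega\in\Omega'$. Fix such an outcome.

The \emph{label} of $\bp$ is the list of the triples $(j,l,[p^j]_l)$, each repeated $n_{j,l}$ times. The triples have a prefix-free binary code with lengths at most $C2^l\Lambda$. By \eqref{sample}, there are at most $e^{Cs\Lambda}$ labels. The label determines the function $X$. Hence, if $\bp$ and $\bp^*$ have the same label, \eqref{sample} gives
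\[
\widehat\Psi_a(\omega,\bp^*)\le4\widehat\Psi_a(\omega,\bp)+4t/\alpha\qquad(\omega\in\Omega').
\]
Now use \eqref{hat}. The resulting inequality extends from $\Omega'$ to $\Omega$ because $\Psi_a$ is $CW$-Lipschitz in $\omega$.
\end{proof}

\begin{lemma}\label{L:key}
Suppose that the options $1,\dots,2m$ of $\mathcal J$ have masses at least $1$. Define $D$ in either of the following ways.
\begin{enumerate}
\item[(a)] $D=\Lambda^4\big(m^\beta+\sqrt{W/m}\big)$.
\item[(b)] $D=\Lambda^4\sqrt{W/m}+\sqrt{\Lambda E}$, provided there are vectors $c_b\in\R^r$ with $\sum_{b<B}|c_{b+1}-c_b|\le W$ and $|\sum_j\nu_jy_{j,a}-c_{b(a)}|\le E$ for all $a$.
\end{enumerate}
Then there is $\sigma\in\{-1,0,1\}^m$, with at least $m/10$ nonzero entries, such that $|\sum_{j\le m}\sigma_j(J_j-J_{m+j})|\le CD$ and, for each sign $\pm$, there are schedules $(f'_j,y'_j)$, $j\in\mathcal J$, with
\begin{equation}\label{key}
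\max_a\Big|\pm\sum_{j\le m}\sigma_j(y_{j,a}-y_{m+j,a})+\sum_{j\in\mathcal J}\nu_j(y'_{j,a}-y_{j,a})\Big|+\sum_{j\in\mathcal J}\nu_j\|f'_j-f_j\|_*\le CD .
\end{equation}
\end{lemma}

\begin{proof}
Put $M=2m\le W$. For $\mu=(\mu_a)\in(\R^r)^T$ write $\mu\cdot y_j=\sum_a\mu_a\cdot y_{j,a}$ and
\[
G(\mu,\bp)=\sum_a\Psi_a\big((\mu_a,\tau_a),\bp\big).
\]
The function $G$ is nonnegative, convex and positively homogeneous in $(\mu,\bp)$. For $R\ge1$ let
\[
V=\big\{(\mu\cdot y_j+\lambda\cdot J_j)_{j\le M}:\ |\mu|_1\le1,\ |\lambda|_1\le1,\ G(\mu,\bp)\le R\text{ for some }\bp\in\mathcal P^{\mathcal J}\big\}.
\]
This set is compact and convex, and it contains $0$. In Steps 1--3 we cover it by $e^{Cs\Lambda}$ balls, for an arbitrary integer $1\le s\le M$. The part $(\lambda\cdot J_j)_j$ is handled by (F2).

\medskip\noindent{\it Step 1. Fixing the costates.}
Choose a representative $\bp^*$ in each class of Lemma \ref{L:compress}. It suffices to treat those $\mu$ for which $G(\mu,\bp)\le R$ with $\bp$ in one given class. A star will indicate evaluation at $\bp^*$.

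Put $\rho_a=\max(|\mu_a|,\tau_a)$ and $\omega_a=(\mu_a,\tau_a)/\rho_a\in\Omega$. Then $\sum_a\rho_a\le2$. By homogeneity and Lemma \ref{L:compress},
\begin{equation}\label{R1}
\sum_a\rho_a\Psi^*_a(\omega_a)\le R_1:=C(R+\Lambda^2W/s).
\end{equation}
The definition of the excess gives
\begin{equation}\label{split}
\mu\cdot y_j=\sum_a\rho_ae^*_{j,a}(\omega_a)+\sum_a\rho_ah^*_{j,b(a)}(\omega_a)-\sum_a\tau_a\,p^{*j}_{b(a)}\cdot f_{j,a}.
\end{equation}
The last sum depends only on the class.

\medskip\noindent{\it Step 2. The first sum in \eqref{split}.}
Let $v_a\colon\Omega\to\R^M$ be fixed maps whose entries are bounded by $C$ and $C$-Lipschitz. For $A\ge1$ we claim the following.
\begin{enumerate}
\item[(F3)] The sums $\sum_a\rho_av_a(\omega_a)$ with $\rho_a\ge0$, $\sum_a\rho_a\le2$ and $\sum_a\rho_a|v_a(\omega_a)|_1\le A$ can be covered by $e^{Cs\Lambda}$ balls of radius $C\sqrt{A/s}$.
\end{enumerate}
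Indeed, $\|v_a\|_2^2\le C|v_a|_1$, so $\sum_a\rho_a\|v_a(\omega_a)\|_2\le C\sqrt A$ by the Cauchy--Schwarz inequality. Moving $\omega_a$ to the net $\Omega'$ changes $v_a(\omega_a)$ by at most $C\sqrt M/W\le CM^{-1/2}$ in $\|\cdot\|_2$. The claim now follows from (F1).

Since $\nu_j\ge1$ for $j\le M$, we have $\sum_{j\le M}e^*_{j,a}\le\Psi^*_a$. By \eqref{R1}, (F3) applies to the first sum in \eqref{split} with $A=R_1$.

\medskip\noindent{\it Step 3. The second sum in \eqref{split}.}
The functions $h^*_{j,b}$ are concave. The variation bounds for $Z_{j,b}$ and $p^{*j}$ give
\begin{equation}\label{hBV}
\sum_{b<B}\max_\Omega|h^*_{j,b+1}-h^*_{j,b}|\le C .
\end{equation}

\noindent{\it Case (a).} Since $|\omega_a|=1$, each $\omega_a$ lies on one of $2r+1$ facets of $\Omega$, and these are $r$-dimensional boxes. Rescale and apply Lemma \ref{L:concave} on each facet. The second sum is then covered by $e^{Cs\Lambda}$ balls of radius $C\Lambda^3M^{1/2}s^{\beta-1}$.

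\smallskip\noindent{\it Case (b).} By \eqref{hBV}, the numbers
\[
|c_{b+1}-c_b|+\sum_{j\in\mathcal J}\nu_j\max_\Omega|h^*_{j,b+1}-h^*_{j,b}|
\]
sum to at most $CW$. Divide the steps into at most $s+1$ consecutive blocks so that the transitions inside each block contribute at most $CW/s$ to this sum. We have
\[
\Psi^*_a(\omega)=\zeta\cdot\sum_j\nu_jy_{j,a}+\eta\,\pi_a-\sum_j\nu_jh^*_{j,b(a)}(\omega),\qquad
\pi_a=\sum_j\nu_j\,p^{*j}_{b(a)}\cdot f_{j,a}.
\]
In each block choose a slot $a_0$ that minimizes $\pi_a$. Since $\eta\ge0$, every slot $a$ of this block satisfies
\begin{equation}\label{block}
\Psi^*_{a_0}(\omega)\le\Psi^*_a(\omega)+C(W/s+E)\qquad(\omega\in\Omega).
\end{equation}
Now write
\[
h^*_{j,b(a)}(\omega)=\big[\zeta\cdot y_{j,a_0}+\eta\,p^{*j}_{b(a_0)}\cdot f_{j,a_0}\big]+\big[h^*_{j,b(a)}(\omega)-h^*_{j,b(a_0)}(\omega)-e^*_{j,a_0}(\omega)\big].
\]
The first brackets involve at most $(r+1)(s+1)$ fixed vectors, so (F2) covers their contribution. By \eqref{block}, the second bracket, as a vector indexed by $j\le M$, has $|\cdot|_1$ norm at most $\Psi^*_a(\omega)+C(W/s+E)$. So (F3) covers its contribution, with $A=C(R_1+E)$.

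\medskip\noindent{\it Step 4. Choice of $\sigma$.}
We have covered $V$ by $e^{C_1s\Lambda}$ balls, where $C_1$ does not depend on $s$ or $R$. We may assume $C_1\ge1\ge\epsilon_0$. Take $s=\lfloor\epsilon_0m/(C_1\Lambda)\rfloor$. If $s=0$, then $m\le C\Lambda$, and the lemma holds with $\sigma=\one$ and unchanged schedules. Otherwise $M/s\le C\Lambda$, and in both cases the radius $\varrho$ of the balls satisfies
\[
\varrho\sqrt M\le C(\sqrt{\Lambda R}+D).
\]
Apply Lemma \ref{L:colour} to the image of $V$ under $v\mapsto(v_j-v_{m+j})_{j\le m}$. We obtain $\sigma$ with
\[
\Big|\sum_{j\le m}\sigma_j(v_j-v_{m+j})\Big|\le C_2(\sqrt{\Lambda R}+D)\qquad(v\in V),
\]
where $C_2\ge1$ does not depend on $R$. For $R=4C_2^2\Lambda+2C_2D\le CD$, the right side is at most $R$.

Taking $\mu=0$ and $\bp=0$ gives the assertion about the $J_j$. Next take $\lambda=0$ and put $S=\sum_{j\le m}\sigma_j(y_j-y_{m+j})$. If $G(\mu,\bp)>R$, we may multiply $(\mu,\bp)$ by $R/G(\mu,\bp)$. Hence
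\begin{equation}\label{price}
|\mu\cdot S|\le\max\{R,G(\mu,\bp)\}\qquad\text{for all }|\mu|_1\le1,\ \bp\in\mathcal P^{\mathcal J}.
\end{equation}
The schedules form a compact convex set. By \eqref{dualnorm} and the minimax theorem, the minimum of the left side of \eqref{key} over all schedules equals
\[
\max_{|\mu|_1\le1,\ \bp\in\mathcal P^{\mathcal J}}\big(\pm\mu\cdot S-G(\mu,\bp)\big).
\]
By \eqref{price} this is at most $R$.
\end{proof}

\begin{theorem}\label{T:round}
Let $I_1,\dots,I_N$ be disjoint finite sets of options, with weights $w_j\ge0$ that sum to $1$ on each $I_i$. Put $\bar y_a=\sum_jw_jy_{j,a}$, $\bar J=\sum_jw_jJ_j$ and $\Lambda=\log(3NT)$. Then there are options $j(i)\in I_i$, and schedules $(f'_i,y'_i)$ for them, such that
\begin{equation}\label{round}
\max_a\Big|\sum_iy'_{i,a}-\bar y_a\Big|+\Big|\sum_iJ_{j(i)}-\bar J\Big|+\sum_i\|f'_i-f_{j(i)}\|_*\le CN^\beta\Lambda^5 .
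\end{equation}
If $|\bar y_a-c_{b(a)}|\le1$ for all $a$, where $\sum_{b<B}|c_{b+1}-c_b|\le N$, then $\beta$ can be replaced by $\beta^*$.
\end{theorem}

\begin{proof}
We change the weights and schedules gradually. With $f_j^0$ denoting the original $f_j$, the current error is
\[
\mathcal E=\max_a\Big|\sum_jw_jy_{j,a}-\bar y_a\Big|+\Big|\sum_jw_jJ_j-\bar J\Big|+\sum_jw_j\|f_j-f^0_j\|_* .
\]
By Carath\'eodory's theorem we may assume that $|I_i|\le S:=rT+k+1$. Delete each option of weight less than $1/(2NS)$ and give its weight to the heaviest option of its set. After this, $\mathcal E\le C$.

\medskip\noindent{\it Step 1. One round.}
Order each $I_i$ by decreasing weight. Pair the first option with the second, the third with the fourth, and so on. For $\delta=1/4,1/8,\dots$, the \emph{batch} $\delta$ consists of the pairs whose smaller weight lies in $[2\delta,4\delta)$. It has $m=m_\delta\le N/(4\delta)$ pairs.

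We treat the nonempty batches one after another. Number the pairs of the current batch $(j,m+j)$, $j\le m$. Append the current value of $\frac12\|f_j-f_j^0\|_*\le1$ to $J_j$ as an extra coordinate. Then apply Lemma \ref{L:key} in one of two ways:
\begin{enumerate}
\item[(a)] to the options of the batch, with masses $\nu_j=1$;
\item[(b)] to all options, with masses $\nu_j=w_j/(2\delta)$, total mass $W=N/(2\delta)$, and the vectors $c_b/(2\delta)$.
\end{enumerate}
We use (b) only when the $c_b$ are given and $m^{1+2\beta}>N/(2\delta)$.

For a sign to be chosen in Step 2, change the weights of the pair $(j,m+j)$ to $w_j\pm\delta\sigma_j$ and $w_{m+j}\mp\delta\sigma_j$. Each new weight $w'_j$ is at least $w_j/2$, hence at least $\delta\nu_j$. Move the schedule of option $j$ the fraction $\delta\nu_j/w'_j$ of the way towards the schedule given by the lemma. The result is a schedule, by convexity.

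The weighted output changes by $\delta$ times the vector in the first term of \eqref{key}. The weighted changes of the $f_j$ add up to $\delta$ times the second term. The extra coordinate controls the effect of the new weights on the last sum in $\mathcal E$. So $\mathcal E$ increases by at most $C\delta D$, with $D$ as in Lemma \ref{L:key}.

\medskip\noindent{\it Step 2. The number of rounds.}
Consider
\[
\Pi=\sum_j\big(\sqrt{w_j}-w_j\big)=\sum_i\Big(\sum_{j\in I_i}\sqrt{w_j}-1\Big).
\]
At the start of a round, $\Pi$ is at most twice the sum of the square roots of the smaller weights of the pairs. Thus $\Pi\le4\sum_\delta m_\delta\sqrt\delta$. For $2\delta\le w<4\delta$,
\[
\tfrac12\big(\sqrt{w+\delta}+\sqrt{w-\delta}\big)\le\sqrt w-\sqrt\delta/100 .
\]
By this inequality and concavity, one of the two signs lowers $\Pi$ by at least $m_\delta\sqrt\delta/1000$. We choose that sign. A round then multiplies $\Pi$ by at most $1-1/4000$. Initially $\Pi\le N\sqrt S$, so $\Pi\le1$ after at most $C\Lambda$ rounds, and then we stop. A round at most halves a weight. Hence all weights stay above $e^{-C\Lambda}$, and Lemma \ref{L:key} always applies with the parameter $C\Lambda$.

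\medskip\noindent{\it Step 3. The error.}
If only (a) is used, a round increases $\mathcal E$ by at most
\[
C\Lambda^4\sum_\delta\delta(N/\delta)^\beta\le C\Lambda^4N^\beta .
\]
So $\mathcal E\le C\Lambda^5N^\beta$ at the end.

Suppose now that the $c_b$ are given, and let $E$ be the largest value of $1+\mathcal E$ during the procedure. Put $W=N/(2\delta)$. When (a) is used we have $m^\beta\le W^{\beta^*}$, and when (b) is used we have $\sqrt{W/m}\le W^{\beta^*}$. In (b), the deviation required by the lemma is at most $E/(2\delta)$. Therefore a round increases $\mathcal E$ by at most
\[
C\sum_\delta\delta\Big(\Lambda^4(N/\delta)^{\beta^*}+\sqrt{\Lambda E/\delta}\Big)\le C\big(\Lambda^4N^{\beta^*}+\sqrt{\Lambda E}\big).
\]
It follows that $E\le C\Lambda^5N^{\beta^*}+C\Lambda^{3/2}\sqrt E$, and so $E\le C\Lambda^5N^{\beta^*}$.

Finally, let $j(i)$ be the heaviest option in $I_i$, and let $(f'_i,y'_i)$ be its current schedule. Since $\sqrt w-w\ge w/3$ for $w\le1/2$, the other options have total weight at most $3\Pi\le3$. Giving all the weight to the $j(i)$ adds at most $C$ to $\mathcal E$, and \eqref{round} follows.
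\end{proof}

\begin{remark}
Rounding by repeated partial colourings is the method of Beck \cite{Beck} and Spencer \cite{Spencer}. Matou\v sek \cite{Mat} used discrepancy theory to approximate zonoids. Lemma \ref{L:colour} combines the usual pigeonhole argument with the duality theorem of \cite{AMS}. The expansion in Lemma \ref{L:concave} is the hierarchical one used for sparse grids \cite{BG}. Lemma \ref{L:compress} was suggested by sample compression \cite{LW} and by the conditioning argument of \cite{RT}.
\end{remark}

\section{Main results}

We assume that $\varphi_i,L_i,g_i$ and the graph of $U_i$ are Borel measurable. A \emph{process} of unit $i$ is a pair $z_i=(x_i,u_i)$ that satisfies \eqref{P2}, with $x_i$ absolutely continuous and $u_i$ measurable. The feasible set of (P) is denoted by $\Phi$. The matrices $A_i(t)$ are measurable, and their rows have $|\cdot|_1$ norm at most $1$. Let $d$ be the number of distinct functions among $A_1,\dots,A_N$. Put
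\[
F_i(t,x)=\{(\varphi_i,L_i,g_i)(t,x,u):u\in U_i(t,x)\}\subset\R^{n+k}\times\R^r .
\]
Our assumptions involve constants $K\ge1$ and $\kappa\in(0,1)$, the same for all units.
\begin{enumerate}
\item[(H1)] The sets $F_i(t,x)$ are nonempty and compact, and they lie in $[-K,K]^{n+k+r}$. There are nondecreasing functions $v_i\colon[0,1]\to[0,K]$ such that
\[
d_H\big(F_i(t,x),F_i(t',x')\big)\le|v_i(t)-v_i(t')|+K|x-x'| .
\]
The map $\ell_i\colon C([0,1],\R^n)\to\R^k$ is bounded by $K$ and $K$-Lipschitz.
\item[(H2)] Let $z_i$ be a process with $\delta=\dist(x_i,C_i)\le\kappa$ in the uniform norm, and let $E\subset[0,1]$ have measure $|E|\le\kappa$. Then there are a set $E'\subset[0,1]\setminus E$ with $|E'|\le K\delta$ and a process $z_i'$ such that
\[
x'_i\in C_i,\qquad|J^i(z'_i)-J^i(z_i)|\le K\delta,\qquad|y'_i-y_i|\le K\delta\ \text{ a.e. outside }E' .
\]
\item[(H3)] There is $\hat z\in\Phi$ with $\sum_iA_i\hat y_i\le c-\kappa N\one$ a.e.
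\end{enumerate}

Assumption (H1) holds if the data are bounded and Lipschitz and $U_i$ is a Lipschitz multifunction with nonempty compact values. It also allows jumps in time. With $E'=\emptyset$, (H2) is a uniform error bound of the kind that the Robinson constraint qualification gives locally. The set $E'$ allows repairs by switching. For example, (H2) holds for the on/off charger $\dot x=y=u\in\{0,1\}$, $x(0)=0$, with bounded running cost $L(t,u)$ and the constraint $x(1)\ge x^{\min}$, where $x^{\min}\le1-\kappa$. It suffices to switch it on for an additional time $\delta$ outside $E$.

From now on, $C$ depends only on $n,k,r,K,\kappa$. In particular it does not depend on $N$, $d$ or $q$.

\begin{theorem}\label{T:SF}
Assume {\rm(H1)}. Let $\mathcal A\subset L^\infty([0,1],\R^r)\times\R^k$ be the set of the pairs $\big(\sum_iy_i,\sum_iJ^i(z_i)\big)$, where the $z_i$ are arbitrary processes. For every $(\bar y,\bar J)$ in the weak$^*$ closed convex hull of $\mathcal A$, there is $(y,J)\in\mathcal A$ with
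\[
\|y-\bar y\|_\infty+|J-\bar J|\le CN^\beta\log^5N .
\]
If $\Var(\bar y)\le KN$, then $\beta$ can be replaced by $\beta^*$.
\end{theorem}

\begin{proof}
Let $D$ be $N^\beta\log^5N$ in the first case and $N^{\beta^*}\log^5N$ in the second.

\medskip\noindent{\it Step 1. Reduction to Theorem \ref{T:round}.}
Put $v(t)=Nt+\sum_iv_i(t)$. In the second case, add to $v(t)$ the variation of $\bar y$ on $[0,t]$. The level sets of $\lfloor v\rfloor$ that have positive measure are consecutive intervals $\Delta_1,\dots,\Delta_B$, with $B\le CN$ and $|\Delta_b|\le1/N$. Choose $t_b\in\Delta_b$, and let $\epsilon_{i,b}$ be the oscillation of $v_i$ on $\Delta_b$ plus $K^2/N$. For every process of unit $i$,
\begin{equation}\label{freeze}
d_H\big(F_i(t,x_i(t)),F_i(t_b,x_i(t_b))\big)\le\epsilon_{i,b}\quad(t\in\Delta_b),\qquad\sum_i\epsilon_{i,b}\le C .
\end{equation}
Divide each $\Delta_b$ according to the unit lattice cube that contains $\bar y(t)$. The parts $E_a$ of positive measure are the slots, and $\tau_a=|E_a|$. Since $\|\bar y\|_\infty\le KN$, there are $T\le CN^{r+1}$ slots.

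Means over slots are weak$^*$ continuous. So some finite convex combination of points of $\mathcal A$ has slot means and objective within $1$ of those of $(\bar y,\bar J)$. It gives each unit $i$ finitely many processes $z_j$, $j\in I_i$, with weights $w_j$. For $j\in I_i$ put
\[
J_j=J^i(z_j),\qquad Z_{j,b}=\co F_i(t_b,x_j(t_b)).
\]
By \eqref{freeze}, we can choose $(f_{j,a},y_{j,a})\in Z_{j,b(a)}$ within $\epsilon_{i,b(a)}$ of the mean of $(\varphi_i,L_i,g_i)$ along $z_j$ over $E_a$. Here $f_{j,a}\in\R^{n+k}$. Then $\sum_jw_jy_{j,a}$ is within $C$ of $\bar y(t)$ on $E_a$. In the second case it is also within $C$ of $c_{b(a)}:=\bar y(t_{b(a)})$. Moreover, $\sum_bd_H(Z_{j,b},Z_{j,b+1})\le K+K^2$.

After division of all these data by a constant, Theorem \ref{T:round} applies with $n+k$ in place of $n$. It gives options $j(i)$ and schedules $(f'_i,y'_i)$ for which the left side of \eqref{round} is at most $CD$.

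\medskip\noindent{\it Step 2. Removing the convex hulls.}
Fix a slot $a$ and put $b=b(a)$. Write $(f'_{i,a},y'_{i,a})$ as the mean of a probability vector $\pi_i$ on a finite subset of $F_i(t_b,x_{j(i)}(t_b))$. Consider all families of probability vectors on these finite sets whose total mean output is $\sum_iy'_{i,a}$. They form a polytope defined by nonnegativity and $N+r$ equations. A vertex has at most $N+r$ nonzero entries, so at most $r$ of its vectors are not Dirac masses.

Write $(\pi_i)$ as a convex combination of vertices. Draw a vertex with these probabilities, and then draw a point for each unit from the corresponding vector of that vertex. The point of unit $i$ has law $\pi_i$, and the total output is always within $2rK$ of $\sum_iy'_{i,a}$. Realize this finite probability space on $E_a$ with normalized Lebesgue measure.

Doing this for all slots, we get simple functions $\xi_i=(\xi_i^\varphi,\xi_i^L,\xi_i^g)$ with $\xi_i(t)\in F_i(t_b,x_{j(i)}(t_b))$ a.e. on $\Delta_b$. The mean of $\xi_i$ over $E_a$ is $(f'_{i,a},y'_{i,a})$, and
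\begin{equation}\label{xi}
\Big\|\sum_i\xi_i^g-\bar y\Big\|_\infty\le CD .
\end{equation}

\medskip\noindent{\it Step 3. Returning to processes.}
Put
\[
\eta_i=\|f'_i-f_{j(i)}\|_*+\sum_b|\Delta_b|\,\epsilon_{i,b}+\frac{2K}N ,
\]
so that $\sum_i\eta_i\le CD$. The primitive of $(\xi_i^\varphi,\xi_i^L)$ is uniformly within $\eta_i$ of the primitive of $(\varphi_i,L_i)$ along $z_{j(i)}$. In particular, $\tilde x_i(t)=x_{i0}+\int_0^t\xi_i^\varphi$ satisfies
\[
\dist\big(\xi_i(t),F_i(t,\tilde x_i(t))\big)\le\varrho_i(t):=\epsilon_{i,b}+K\eta_i\qquad\text{a.e. on }\Delta_b ,
\]
and $\int_0^1\varrho_i\le C\eta_i$.

We use Filippov's theorem \cite[Theorem 10.4.1]{AF}. It concerns a differential inclusion whose right side has nonempty compact values, is measurable in $t$, and is $K$-Lipschitz in the state. If an absolutely continuous $\tilde X$ satisfies the inclusion with defect at most $\varrho(t)$, then some solution $X$ has $X(0)=\tilde X(0)$ and $|\dot X-\dot{\tilde X}|\le\varrho(t)+C\int_0^1\varrho$ a.e.

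Apply this to the inclusion defined by $F_i$ for the triple $(x,\int L_i,\int g_i)$. By measurable selection, the solution comes from a process $z_i$. It satisfies
\[
|y_i-\xi_i^g|\le\epsilon_{i,b}+C\eta_i\ \text{ a.e. on }\Delta_b,\qquad|J^i(z_i)-J_{j(i)}|\le C\eta_i .
\]
Sum over $i$, and use \eqref{freeze}, \eqref{xi} and the estimate of $\sum_iJ_{j(i)}$ from Step 1.
\end{proof}

We turn to problem (P). Its \emph{upper image} is the set $J(\Phi)+\R^k_+$.

\begin{definition}
Let $\epsilon\ge0$. A point $\bar z\in\Phi$ is an \emph{$\epsilon$-Pareto solution} if no $z\in\Phi$ satisfies $J(z)<J(\bar z)-\epsilon\one$ in every component. A \emph{normal multiplier} is a pair $(\lambda,\theta)$ with $\lambda\in\R^k_+$, $|\lambda|_1=1$ and $\theta\in L^\infty([0,1],\R^q_+)$.
\end{definition}

The $0$-Pareto solutions are the global weak Pareto solutions, and they include all Pareto solutions. For a normal multiplier, the Lagrangian of unit $i$ is
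\[
\mathcal L_i(z_i)=\lambda\cdot J^i(z_i)+\int_0^1\theta(t)\cdot A_i(t)y_i(t)\,dt .
\]
Let $\inf\mathcal L_i$ be its infimum over all processes with $x_i\in C_i$. The \emph{KKT error} of $\bar z\in\Phi$ is
\begin{equation}\label{Gamma}
\Gamma(\bar z;\lambda,\theta)=\sum_{i=1}^N\big(\mathcal L_i(\bar z_i)-\inf\mathcal L_i\big)+\int_0^1\theta\cdot\Big(c-\sum_iA_i\bar y_i\Big)dt .
\end{equation}
All its terms are nonnegative. It vanishes exactly when each unit minimizes its Lagrangian globally and complementarity holds.

\begin{theorem}\label{T:KKT}
Assume {\rm(H1)--(H3)}. There is a constant $C$ such that the following assertions hold with $D=Cd\,N^\beta\log^5N$.
\begin{enumerate}
\item[(i)] There is a convex set $Y\subset\R^k$ with $Y+D\one\subset J(\Phi)+\R^k_+\subset Y$.
\item[(ii)] Every $\epsilon$-Pareto solution $\bar z$ has a normal multiplier with $\Gamma(\bar z;\lambda,\theta)\le\epsilon+D$.
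\item[(iii)] If $\bar z\in\Phi$ has a normal multiplier with $\Gamma(\bar z;\lambda,\theta)\le\epsilon$, then $\bar z$ is an $\epsilon$-Pareto solution.
\end{enumerate}
If $A_i=I$ for all $i$ and $\Var(c)\le KN$, they hold with $D=CN^{\beta^*}\log^5N$. In particular, they then hold with $D=CN^{1/4}$.
\end{theorem}

\begin{proof}
Let $D_1$ be $dN^\beta\log^5N$ in the general case, and $N^{\beta^*}\log^5N$ under the additional hypotheses. Divide the units into $d$ groups according to $A_i$. For each group, take the weak$^*$ closed convex hull of its pairs (total output, total objective), using only processes that satisfy \eqref{P3}. Multiply the output by the matrix of the group, and add the $d$ resulting sets. Their sum $\mathcal C\subset L^\infty([0,1],\R^q)\times\R^k$ is convex and weak$^*$ compact. Define
\[
Y=\{\bar J:(v,\bar J)\in\mathcal C\text{ for some }v\le c\}+\R^k_+ .
\]
This set is convex and contains the upper image.

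\medskip\noindent{\it Step 1. There is $D_0\le CD_1$ such that, if $(v,\bar J)\in\mathcal C$ and $v\le c-D_0\one$, then some $z\in\Phi$ satisfies $|J(z)-\bar J|\le D_0$.}

Give each unit the additional objective $\delta_i=\min\{1,\dist(x_i,C_i)\}$. This preserves (H1), and the new objective vanishes on the processes used to define $\mathcal C$. Apply Theorem \ref{T:SF} to each group, completed to $N$ units by idle ones. We obtain processes with
\begin{equation}\label{almost}
\sum_iA_iy_i\le c-(D_0-C_3D_1)\one,\qquad|J(z)-\bar J|\le C_3D_1,\qquad\sum_i\delta_i\le C_3D_1,
\end{equation}
where $C_3$ does not depend on $D_0$.

Under the additional hypotheses we obtain \eqref{almost} as follows. Let $\tilde c=\min(c-D_0\one,KN\one)$, taken componentwise. Then $\Var(\tilde c)\le KN$ and $0\le\tilde c-v\le2KN\one$. Add $N$ auxiliary units with zero dynamics, zero costs and arbitrary outputs in $[0,2K]^r$. The pair $(\tilde c,\bar J)$, with additional objective $0$, lies in the weak$^*$ closed convex hull for the enlarged family. Apply the second assertion of Theorem \ref{T:SF}, and discard the nonnegative auxiliary outputs.

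It remains to restore \eqref{P3}. At most $C_3D_1/\kappa$ units have $\delta_i>\kappa$. Replace their processes by $\hat z_i$. Apply (H2) to the other units in turn. At each turn, let $E$ be the set of times that lie in more than $KC_3D_1/\kappa$ of the sets $E'$ already used. Those sets have total measure at most $KC_3D_1$, so $|E|\le\kappa$. In the end, no time lies in more than $KC_3D_1/\kappa+1$ of the sets $E'$. Hence all these changes alter the objective, and the left side of \eqref{P4} at almost every time, by at most $C_4D_1$. Take $D_0=(C_3+C_4)D_1$.

\medskip\noindent{\it Step 2. Proof of (i).}
Let $(v,\bar J)\in\mathcal C$ with $v\le c$, and put $t=D_0/(\kappa N)$. Any two objective vectors occurring in $\mathcal C$ differ by at most $4KN$. If $t\le1$, form the convex combination of $(v,\bar J)$ and the pair generated by $\hat z$, with weight $t$ on the latter. By (H3), Step 1 applies to it. This gives $z\in\Phi$ with $|J(z)-\bar J|\le D_0+4KD_0/\kappa$. If $t>1$, then $z=\hat z$ satisfies the same inequality. So (i) holds with $D_2=D_0+4KD_0/\kappa$, and also with $D=D_2+1$.

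\medskip\noindent{\it Step 3. Proof of (ii) and (iii).}
Let $\bar z$ be an $\epsilon$-Pareto solution. By Step 2, the vector $J^0=J(\bar z)-(\epsilon+D)\one$ is not in $Y$. So $\mathcal C$ is disjoint from the weak$^*$ closed convex set $\{(v,\bar J):v\le c,\ \bar J\le J^0\}$. Strict separation gives $\theta\in L^1([0,1],\R^q_+)$ and $\lambda\in\R^k_+$ with
\begin{equation}\label{sep}
\min_{(v,\bar J)\in\mathcal C}\Big(\lambda\cdot\bar J+\int_0^1\theta\cdot(v-c)\,dt\Big)>\lambda\cdot J^0 .
\end{equation}
Since $\bar z$ is feasible, $\lambda\ne0$, and we normalize $|\lambda|_1=1$. The set $\mathcal C$ and the function $c$ are bounded, so \eqref{sep} persists when $\theta$ is truncated at a large level. Thus we may take $\theta\in L^\infty$. Now \eqref{Gamma} can be written as
\[
\Gamma(\bar z;\lambda,\theta)=\lambda\cdot J(\bar z)-\Big(\sum_i\inf\mathcal L_i-\int_0^1\theta\cdot c\,dt\Big).
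\]
By \eqref{sep}, the expression in parentheses exceeds $\lambda\cdot J^0$, which proves (ii). For any normal multiplier, this expression is at most $\lambda\cdot J(z)$ for every $z\in\Phi$, which proves (iii).
\end{proof}

The next theorem limits any improvement of (ii), already for one objective. Recall that for $k=1$ there are $\epsilon$-Pareto solutions for every $\epsilon>0$.

\begin{theorem}\label{T:low}
Let $r\ge3$. There are constants $K$ and $c_0>0$, depending only on $r$, such that for every sufficiently large $N$ there are two instances of {\rm(P)} with the following properties. Both have $k=n=1$, $A_i=I$ and no constraint \eqref{P3}. Both have unit data that are Lipschitz in $t$, uniformly in $N$, and satisfy {\rm(H1)--(H3)} with $\kappa=1/2$. For every feasible point and every normal multiplier:
\begin{enumerate}
\item[(a)] in the first instance, $\Gamma\ge c_0N^{(r-2)/(2r+4)}$;
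\item[(b)] in the second instance, which has $\Var(c)\le N$, $\Gamma\ge c_0N^{(r-2)/(4r+6)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The construction perturbs a convex function independently on many small cells, as in Bronshtein's entropy estimate \cite{Bron}.

\medskip\noindent{\it Step 1. Cells and signs.}
Let $Q$ be a large integer. Put
\[
\rho=1/Q,\qquad P=Q^{r+2},\qquad W=\lfloor P/100\rfloor,\qquad\mathcal G=\{1+\rho,1+2\rho,\dots,2\}^r .
\]
Divide $[1/2,1]$ into $Q^2$ windows of length $\rho^2/2$. A \emph{cell} is a pair formed by a window and a point of $\mathcal G$. There are $P$ cells.

We can choose signs $\epsilon_{i,\gamma}$, for $i\le W$ and all cells $\gamma$, such that for every $\sigma\in\{-1,1\}^W$,
\begin{equation}\label{signs}
\Big|\sum_i\sigma_i\epsilon_{i,\gamma}\Big|\ge\frac{\sqrt W}2\qquad\text{for at least $P/10$ cells }\gamma .
\end{equation}
Indeed, choose them independently at random. For fixed $\sigma$ and $\gamma$, the inequality has probability at least $3/16$ by the Paley--Zygmund inequality. By Hoeffding's inequality, \eqref{signs} fails for a fixed $\sigma$ with probability at most $e^{-P/70}<2^{-W}$.

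On each window let $\vartheta(t)$ be $Q$ times the distance from $t$ to the ends of the window, and let $\vartheta=0$ on $[0,1/2]$. Then $0\le\vartheta\le\rho/4$, and $\vartheta\ge\rho/8$ on the middle half of each window. Let $e_1$ be the first coordinate vector. For $w\in\mathcal G$ put $b_i(t,w)=\epsilon_{i,\gamma}\vartheta(t)e_1$, where $\gamma$ is the cell formed by $w$ and the window of $t$, and put $b_i=0$ for $t\le1/2$. Define
\[
S_i^\pm(t)=\{w\pm b_i(t,w):w\in\mathcal G\},\qquad H(u)=\max_{w\in\rho\mathbb Z^r}\Big(w\cdot u-\tfrac12\|w\|_2^2\Big).
\]

\medskip\noindent{\it Step 2. The problem.}
Unit $i\le W$ has controls $u_0\in[-1,1]$ and $u\in[0,3]^r$. Its dynamics are $\dot x=8(\frac12-t)_+u_0$, $x(0)=0$. So $|x|\le1$, and $x$ is constant on $[1/2,1]$. Its running cost is
\[
L_i=H(u)+\rho\,\frac{1+x}2\dist(u,S_i^+(t))+\rho\,\frac{1-x}2\dist(u,S_i^-(t)),
\]
where distances are in the maximum norm and $x$ is truncated to $[-1,1]$. The other $N-W$ units are reserves, with zero dynamics, control $u\in[0,1]^r$ and running cost $3|u|_1$. All units have $\ell_i=0$ and $g_i=-u$. Since $\rho\vartheta$ is $1$-Lipschitz, (H1) holds with a constant depending only on $r$.

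Let $w(t)\in\mathcal G$ be a step function that, in the middle half of each window, spends equal time at every point of $\mathcal G$. We let it move only between neighbouring points, by running back and forth along one path through the grid. Put $c(t)=-Ww(t)$. Then \eqref{P4} reads $\sum_iu_i\ge Ww(t)$, and
\[
\Var(c)\le W\rho P\le Q^{2r+3}.
\]
Taking all the $u_i$ maximal verifies (H3), and (H2) is trivial.

Put $J_0=\frac W2\int_0^1\|w(t)\|_2^2\,dt$. Consider the two families of processes in which the reserves are off and, for $i\le W$, $u_0=\pm1$ and $u_i=w\pm b_i(t,w)$. In both families the distance terms of $L_i$ vanish, and the maximum defining $H(u_i)$ is attained at $w$. So their average cost is $J_0$ and their average total output is $c$. Hence $\sum_i\inf\mathcal L_i-\int\theta\cdot c\le J_0$ for every $\theta$, and
\begin{equation}\label{lowGamma}
\Gamma(z;1,\theta)\ge J(z)-J_0\qquad(z\in\Phi).
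\end{equation}

\medskip\noindent{\it Step 3. The cost of a feasible point.}
We claim that, for $w\in\mathcal G$, $\sigma=\pm1$ and all $u$,
\begin{equation}\label{excess}
H(u)-w\cdot u+\tfrac12\|w\|_2^2+\frac\rho2\dist(u,S_i^\sigma(t))\ge\frac\rho6\,\Delta,\qquad\Delta=|u-w-\sigma b_i(t,w)| .
\end{equation}
Put $s=|u-w|$, so that $\Delta\le s+\rho/4$. Testing $H$ with $w$ and its lattice neighbours shows that the first three terms add up to at least $\rho(s-\rho/2)_+$. The points of $S_i^\sigma(t)$ other than $w+\sigma b_i(t,w)$ are at distance at least $3\rho/4$ from $w$. So the distance in \eqref{excess} is at least $\min\{\Delta,(3\rho/4-s)_+\}$. The claim follows from
\[
(s-\rho/2)_++\tfrac12(3\rho/4-s)_+\ge\tfrac16(s+\rho/4).
\]

Let $z\in\Phi$. For $i\le W$, choose $\sigma_i\in\{-1,1\}$ with $\sigma_ix_i(1)\ge0$. Then $L_i\ge H(u_i)+\frac\rho2\dist(u_i,S_i^{\sigma_i}(t))$ at all times, because $S_i^+=S_i^-$ on $[0,1/2]$. Let $a_1(t)\ge0$ be the total supply of the reserves, and let $a_2(t)=\sum_{i\le N}u_i-Ww\ge0$ be the surplus. Since $\one\le w\le2\cdot\one$, \eqref{excess} gives
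\begin{align*}
\sum_{i\le N}L_i&\ge\frac W2\|w\|_2^2+|a_1|_1+|a_2|_1+\frac\rho6\Big|a_2-a_1-\sum_{i\le W}\sigma_ib_i(t,w)\Big|\\
&\ge\frac W2\|w\|_2^2+\frac\rho6\Big|\sum_{i\le W}\sigma_ib_i(t,w)\Big| .
\end{align*}
Each cell is visited for a time $1/(4P)$ in the middle half of its window. Integrating and using \eqref{signs}, we get
\[
J(z)-J_0\ge\frac\rho6\cdot\frac1{40}\cdot\frac\rho8\cdot\frac{\sqrt W}2\ge c_1Q^{(r-2)/2}
\]
with an absolute constant $c_1>0$. In view of \eqref{lowGamma}, it remains to take $Q=\lfloor N^{1/(r+2)}\rfloor$ for (a) and $Q=\lfloor N^{1/(2r+3)}\rfloor$ for (b).
\end{proof}

As $r\to\infty$, the exponents in Theorem \ref{T:low} tend to $1/2$ and $1/4$. Together with Theorem \ref{T:KKT}, this proves the assertions of optimality made in the introduction.

\begin{example}
Let $r=k=n=1$, and let each unit have the dynamics $\dot x=8(\frac12-t)_+u_0$, $|u_0|\le1$, $x(0)=0$. Take the output $y_i=a_i(t)x$, where $a_i=0$ on $[0,1/2]$, and the cost $1-|x(1)|$, with $x$ truncated to $[-1,1]$. Then $(0,0)\in\co\mathcal A$.

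(a) \emph{The bound of Theorem \ref{T:SF} cannot be replaced by a constant.} When $N$ is a power of $3$, there are three permutations of $\{1,\dots,N\}$ such that, for every choice of signs, some initial segment of one of them has a sum of modulus at least $\frac13\log_3N$ \cite{NNN}. Let each $a_i$ be the indicator of three intervals, chosen so that $\{i:a_i(t)=1\}$ runs through all these segments. Then (H1) holds. Rounding each $x_i(1)$ to the nearest sign shows that $\|y\|_\infty+|J|\ge\frac13\log_3N$ on $\mathcal A$.

(b) \emph{Regularity in time cannot be dropped from {\rm(H1)}.} Let the $a_i$ be orthogonal functions with values $\pm1$ on $[1/2,1]$. Then $\|y\|_\infty^2\ge\sum_ix_i(1)^2$, and so $\|y\|_\infty+|J|\ge\sqrt N/2$ on $\mathcal A$.
\end{example}

\section{Application to a network of microgrids}

A device connected to a single-phase or balanced network exchanges two signals with it, active and reactive power. This is the largest number of outputs for which Theorem \ref{T:KKT} is polylogarithmic. We consider $N$ microgrids attached to $d$ buses. Each follows the model of \cite[Section 4]{AK}, modified to include a grid connection, a generator that can be switched off, and battery limits at all times. The parameters may differ between microgrids, and we omit the index $i$.

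\begin{enumerate}
\item \emph{Dynamics.} The stored energy $x_1$, the load $x_2$ and the cumulative emissions $x_3$ obey
\[
\dot x_1=\eta(u_1+u_2+u_3+u_4-x_2),\qquad\dot x_2=f(t,x_2)+\sum_{l=1}^3b_l(t)u_l,\qquad\dot x_3=\alpha u_3 .
\]
\item \emph{Controls.} Solar and wind power satisfy $0\le u_l\le u_l^{\max}(t)$ for $l=1,2$. Conventional power satisfies $u_3\in\{0\}\cup[u_3^{\min},u_3^{\max}]$. The imported active and reactive power form the output $y=(u_4,u_5)$, with $u_4^2+u_5^2\le S^2$.
\item \emph{State and endpoint constraints.} We require $0\le x_1(t)\le x_1^{\max}$ for all $t$, and $x_1(1)\ge x_1^{\min}\ge0$.
\item \emph{Objectives.} We use the four criteria of \cite{AK}, summed over the microgrids:
\[
\int_0^1\sum_{l=1}^3c_lu_l^2\,dt,\qquad-\int_0^1(u_1+u_2)\,dt,\qquad x_3(1),\qquad\int_0^1(x_2-x_2^{\rm target})^2\,dt .
\]
\item \emph{Network constraints.} Any finite number of linearized supply, line and voltage limits is written in the form \eqref{P4}, with $A_i$ depending only on the bus of microgrid $i$. These data need only be bounded and measurable.
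\end{enumerate}

We make the following hypotheses, with constants independent of $i$ and $N$.
\begin{enumerate}
\item[(G1)] All parameters and initial states, and the functions $f$, $b_l$, $u_l^{\max}$, are bounded. The function $f$ is Lipschitz in $(t,x_2)$, and $b_l$ and $u_l^{\max}$ have bounded variation.
\item[(G2)] We have $x_1^{\min}+\kappa\le x_1(0)\le x_1^{\max}-\kappa$, and $|x_2-u_1-u_2-u_3|\le S$ along every process.
\item[(G3)] Some feasible operation satisfies the network constraints with margin $\kappa N$.
\end{enumerate}

\noindent\textbf{Verification of the assumptions.}
By (G1), the states stay in a fixed bounded set. After truncating the data outside this set, we obtain (H1). Assumption (H3) is (G3).

For (H2), take a process at distance $\delta\le\kappa$ from the set defined in item 3. By (G2), the import $\tilde y=(x_2-u_1-u_2-u_3,0)$ is admissible, and it keeps $x_1$ constant. Replace $y$ by $(1-\delta/\kappa)y+(\delta/\kappa)\tilde y$ and keep the other controls. The stored energy becomes
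\[
(1-\delta/\kappa)\,x_1(t)+(\delta/\kappa)\,x_1(0),
\]
which satisfies item 3 by (G2). The objectives do not change, and the output changes by at most $2S\delta/\kappa$. So (H2) holds with $E'=\emptyset$.

\begin{theorem}
Under {\rm(G1)--(G3)} there is a constant $C$, independent of $N$, $d$ and the number of network constraints, such that the following assertions hold with $D=Cd\log^5N$.
\begin{enumerate}
\item[(i)] The upper image of the four objectives is within distance $D$ of a convex set.
\item[(ii)] Every $\epsilon$-Pareto operation has a normal multiplier $(\lambda,\theta)$ with $\Gamma\le\epsilon+D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem \ref{T:KKT} with $r=2$, for which $\beta=0$.
\end{proof}

Assertion (ii) has a direct economic reading. Let each microgrid weight its four objectives by $\lambda$ and pay the bounded nodal prices $A_i(t)^T\theta(t)$ for active and reactive power. Then the microgrids together can gain at most $\epsilon+D$ by leaving the prescribed operation for any privately feasible ones. This total is the lost opportunity cost used in convex hull pricing \cite{GHP}. At a Pareto solution it is $O(d\log^5N/N)$ per participant.

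Three questions remain open. The first is the exact exponent for a fixed $r\ge3$. The second is the correct power of the logarithm in Theorem \ref{T:SF} for $r\le2$, which lies between $1$ and $5$. The third is computational: the proofs give existence only, and the controls they produce may switch many times.

\begin{thebibliography}{99}\small

\bibitem{AK} S. Adly and B. T. Kien, KKT optimality conditions for multiobjective optimal control problems with endpoint and mixed constraints: application to sustainable energy management, arXiv preprint, November 2024.

\bibitem{AMS} S. Artstein, V. Milman and S. J. Szarek, Duality of metric entropy, \emph{Ann. of Math.} 159 (2004), 1313--1328.

\bibitem{AE} J.-P. Aubin and I. Ekeland, Estimates of the duality gap in nonconvex optimization, \emph{Math. Oper. Res.} 1 (1976), 225--245.

\bibitem{AF} J.-P. Aubin and H. Frankowska, \emph{Set-Valued Analysis}, Birkh\"auser, Boston, 1990.

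\bibitem{Beck} J. Beck, Roth's estimate of the discrepancy of integer sequences is nearly sharp, \emph{Combinatorica} 1 (1981), 319--325.

\bibitem{BLSP} D. P. Bertsekas, G. S. Lauer, N. R. Sandell and T. A. Posbergh, Optimal short-term scheduling of large-scale power systems, \emph{IEEE Trans. Automat. Control} 28 (1983), 1--11.

\bibitem{BT} Y. Bi and A. Tang, Duality gap estimation via a refined Shapley--Folkman lemma, \emph{SIAM J. Optim.} 30 (2020), 1094--1118.

\bibitem{BLOPW} J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer and C. Wan, Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution, \emph{SIAM J. Optim.} 33 (2023); arXiv:2204.02366.

\bibitem{Bron} E. M. Bronshtein, $\varepsilon$-entropy of convex sets and functions, \emph{Siberian Math. J.} 17 (1976), 393--398.

\bibitem{BG} H.-J. Bungartz and M. Griebel, Sparse grids, \emph{Acta Numer.} 13 (2004), 147--269.

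\bibitem{Cassels} J. W. S. Cassels, Measures of the non-convexity of sets and the Shapley--Folkman--Starr theorem, \emph{Math. Proc. Cambridge Philos. Soc.} 78 (1975), 433--436.

\bibitem{DX} S. S. Dey and J. Xu, Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley--Folkman perspective, arXiv:2601.19003.

\bibitem{DA} B. Dubois-Taine and A. d'Aspremont, Frank--Wolfe meets Shapley--Folkman: a systematic approach for solving nonconvex separable problems with linear constraints, arXiv:2406.18282.

\bibitem{GHP} P. R. Gribik, W. W. Hogan and S. L. Pope, Market-clearing electricity prices and energy uplift, working paper, Harvard University, 2007.

\bibitem{KM} C. Y. Kaya and H. Maurer, Optimization over the Pareto front of nonconvex multi-objective optimal control problems, arXiv:2301.13327.

\bibitem{KCA} T. Kerdreux, I. Colin and A. d'Aspremont, Stable bounds on the duality gap of separable nonconvex optimization problems, \emph{Math. Oper. Res.} 48 (2023); arXiv:1712.08559.

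\bibitem{KV} A. Kumar and A. Vladimirsky, An efficient method for multiobjective optimal control and optimal control subject to integral constraints, arXiv:0901.3977.

\bibitem{LW} N. Littlestone and M. K. Warmuth, Relating data compression and learnability, technical report, University of California, Santa Cruz, 1986.

\bibitem{Mat} J. Matou\v sek, Improved upper bounds for approximation by zonotopes, \emph{Acta Math.} 177 (1996), 55--73.

\bibitem{NNN} A. Newman, O. Neiman and A. Nikolov, Beck's three permutations conjecture: a counterexample and some consequences, in \emph{Proc. 53rd IEEE Symposium on Foundations of Computer Science}, 2012, 253--262.

\bibitem{Pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, \emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, \'Ecole Polytechnique, Expos\'e 5.

\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in \emph{Proc. 23rd ACM--SIAM Symposium on Discrete Algorithms}, 2012, 373--387.

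\bibitem{Spencer} J. Spencer, Six standard deviations suffice, \emph{Trans. Amer. Math. Soc.} 289 (1985), 679--706.

\bibitem{Starr} R. M. Starr, Quasi-equilibria in markets with non-convex preferences, \emph{Econometrica} 37 (1969), 25--38.

\end{thebibliography}

\end{document}
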